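# Limits to learning in a random nonequilibrium Ising model with mostly hidden nodes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much data is needed to learn the couplings onto the hidden nodes of a synchronous kinetic Ising model with zero external field and independent Gaussian couplings of variance $\beta^2/N$. We take $N\to\infty$ with a small fixed fraction $\rho$ of the nodes observed. We prove that every method needs a data length of order at least $N\beta^{-8}\rho^{-3}$ for the observed-to-hidden couplings and $N\beta^{-14}\rho^{-6}$ for the hidden-to-hidden ones, even if all couplings onto observed nodes are given. This holds for randomly initialized runs of any fixed length when $\beta\le1$, and for a single long run when $\beta\le1/3$. For $\beta\le 1$ and runs of two steps, with those couplings given, we construct a learning rule that attains both orders.

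## I. Introduction

When every spin of a random kinetic Ising model is recorded, its couplings can be reconstructed by simple mean-field rules [1,2]. A replica calculation shows that the error after $T$ updates of $N$ spins is proportional to $N/T$ for long recordings [3]. In neural and other biological data, however, most of the network goes unrecorded.

Dunn and Roudi [4] derived TAP learning rules for the model with hidden nodes and found numerically that hidden-to-hidden couplings are the hardest to learn. They recovered these couplings when a tenth of the network was hidden. With a large hidden part and the same data length, trying to learn them made the algorithm unstable, while the other couplings could still be recovered. Related work has given further algorithms [5,6], a replica formula for the error in inferring hidden states when the couplings are known [7], and estimates of the bias caused by ignoring hidden nodes [8]. These results leave open whether a better algorithm could make hidden-to-hidden couplings as easy to learn as the rest. General lower bounds for weak-signal latent variable models [9] keep the number of parameters fixed, and we know of no lower bound that gives the dependence on the observed fraction.

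In this paper we show that, when most nodes are hidden, the obstacle is a lack of information. With coupling variance $\beta^2/N$ and observed fraction $\rho$, each hidden end of a coupling onto a hidden node multiplies the required data length by at least the order of $(\beta^2\rho)^{-3}$. We prove this for large $N$ and small $\rho$, for repeated runs with $\beta\le1$ and for a single run with $\beta\le1/3$.

After stating the results, we derive cavity equations for the exact posterior. They show that the magnetizations and back propagated errors obey linear equations up to cubic corrections. The linear part is blind to almost all directions in the space of couplings, so the size of the corrections limits what can be learned. We then turn the corrections into a learning rule, which attains the bounds for two-step runs when the couplings onto observed nodes are known.

## II. Formulation of the problem

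Let $x(t)=(s(t),\sigma(t))\in\{\pm1\}^N$ consist of $n=\lfloor\rho N\rfloor$ observed and $M=N-n$ hidden spins, with $0<\rho\le1/2$. The index $i$ refers to observed nodes, $a,c$ to hidden nodes, and $u,v$ to either. Given $x(t)$, the spins $x_u(t+1)$ are independent with means $\tanh g_u(t)$, where

$$g(t)=Jx(t),\qquad J=\begin{pmatrix}J^o&U\\V&A\end{pmatrix}.$$

Thus $V$ holds the observed-to-hidden couplings and $A$ the hidden-to-hidden ones. All $N^2$ entries are independent $\mathcal N(0,\beta^2/N)$, so $\beta>0$ is the $J_1$ of [4].

Every run starts from a uniformly random configuration. The data are the observed spins over $T$ updates in total, with $T/N\to\alpha\in(0,\infty)$. We treat two cases:

- **(R)** $\beta\le1$, and the data are independent runs of a fixed length $L$;
- **(S)** $\beta\le1/3$, and the data are a single run.

We normalize errors so that the estimate zero has error one:

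$$\mathcal E_V=\frac{N\,\mathbb E\|\hat V-V\|_F^2}{\beta^2Mn},\qquad \mathcal E_A=\frac{N\,\mathbb E\|\hat A-A\|_F^2}{\beta^2M^2}.$$

Put $\varepsilon=\beta^2\rho$. Throughout, $C$ denotes absolute constants, independent in particular of $L$.

**Theorem 1.** *In cases (R) and (S), every estimator that uses the data, $J^o$ and $U$ satisfies*

$$\liminf_{N\to\infty}\mathcal E_V\ge\frac{1-C\rho\log^2(1/\rho)}{1+C\alpha\beta^2\varepsilon^3},\qquad 
\liminf_{N\to\infty}\mathcal E_A\ge\frac{1-C\rho\log^2(1/\rho)}{1+C\alpha\beta^2\varepsilon^6}.$$

*The same bounds hold if the error is measured after the best permutation and sign change of the hidden nodes.*

**Theorem 2.** *In case (R) with $L=2$, there is an estimator that uses the data, $J^o$ and $U$ and satisfies*

$$\limsup_{N\to\infty}\mathcal E_V\le\frac{C}{\alpha\beta^2\varepsilon^3},\qquad \limsup_{N\to\infty}\mathcal E_A\le\frac{C}{\alpha\beta^2\varepsilon^6}.$$

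In the setting of Theorem 2, with $\rho$ small and $\varepsilon^{-3}\ll\alpha\beta^2\ll\varepsilon^{-6}$, one can therefore learn $V$ almost perfectly, while no estimate of $A$ is appreciably better than zero.

The symbols $O(\cdot)$ and $o(\cdot)$ refer to $N\to\infty$ at fixed $\beta,\rho,L$, in probability where appropriate, and $\|\cdot\|$ is the operator norm. For standard Gaussians $Z,Z'$ with correlation $Q$, define

$$\gamma=\mathbb E\operatorname{sech}^2(\beta Z),\qquad \Phi(Q)=\mathbb E\tanh(\beta Z)\tanh(\beta Z').$$

The Hermite expansion makes $\Phi$ an odd power series with nonnegative coefficients, linear term $\beta^2\gamma^2Q$, and $\Phi(1)=1-\gamma$. Since $\operatorname{sech}^2z\ge e^{-z^2}$ and $\beta\gamma=\mathbb E Z\tanh(\beta Z)\le\mathbb E|Z|$, for $\beta\le1$ we have

$$\tfrac12\le\gamma\le1,\qquad \beta\gamma\le0.8,\qquad |\Phi(Q)|\le|Q|/2. \tag{1}$$

## III. Cavity equations

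For a lower bound we may enlarge the data. In case (R), call each run a block. In case (S), cut the run into blocks of a fixed length $L$, chosen later, and reveal all spins at the ends of each block. There we consider an arbitrary sequence of blocks whose starting times tend to infinity. Our conclusions then hold uniformly over blocks starting after time $\sqrt N$. Within a block, time runs from $0$ to $L$.

We also use the pinning device of [10]. Draw a second independent outcome $x'_u(t+1)$ of every update, with no effect on the dynamics. In each block choose an integer uniformly from $\{0,\dots,\lceil\log N\rceil-1\}$, sample that many nodes independently and uniformly, and reveal their $x_u$ and $x_u'$ throughout the block.

Write $\langle\cdot\rangle$ for the posterior average given $J$ and the enlarged data of the block. Define the errors and the back propagated fields

$$e(t)=x(t+1)-\tanh g(t),\qquad f(t)=J^{\mathsf T}e(t),$$

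with the conventions $g(-1)=f(L)=0$ in the main text. The vector $\langle e(t)\rangle$ is the exact counterpart of $-i\hat g(t)$ in [4]. Let $\xi_a=(x_a(t),e_a(t),g_a(t),f_a(t))_{0\le t<L}$. The order parameters are

$$q(t,t')=\frac{\langle x(t)\rangle\cdot\langle x(t')\rangle}{N},\quad p(t,t')=\frac{\langle e(t)\rangle\cdot\langle e(t')\rangle}{\gamma N},\quad G=\frac1M\sum_a\langle\xi_a\rangle\langle\xi_a\rangle^{\mathsf T},$$

for $0\le t,t'<L$.

We compare them with a single-node problem, whose time-diagonal form was found by the replica method in [7]. For matrices $0\preceq q,p\preceq I$, take independent centered Gaussian vectors $\psi,\ g-\psi,\ \eta,\ f-\eta$ with covariances

$$\beta^2q,\qquad\beta^2(I-q),\qquad\beta^2\gamma p,\qquad\beta^2\gamma(I-p).$$

Let $y(0)$ be a fair spin, draw spins $y(t+1)$ with means $\tanh g(t)$, and put $e(t)=y(t+1)-\tanh g(t)$. The observations are $\psi$ and

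$$\phi=\eta+\beta^2\gamma\,p\,y,\qquad y=(y(t))_{0\le t<L},$$

together with $y(0)$ and $y(L)$ in case (S). Denote the posterior average by $\langle\cdot\rangle_*$, and set $G_*(q,p)=\mathbb E\langle\xi\rangle_*\langle\xi\rangle_*^{\mathsf T}$ with $\xi=(y,e,g,f)$.

**Lemma 1.**

*(a) $x(t)\cdot x(t')/N\to\delta_{tt'}$ and $e(t)\cdot e(t')/N\to\gamma\delta_{tt'}$. Restricting the sums to observed nodes multiplies the limits by $\rho$.*

*(b) The posterior covariance matrix of $(x(t),e(t))_t$ has Frobenius norm $o(N)$.*

*(c) Every subsequential limit in law of $(q,p,G)$ almost surely satisfies $0\preceq q,p\preceq I$ and $G=G_*(q,p)$.*

The proof is in Appendix A. We shall not need to solve these equations, because $G_*$ is increasing in $q$ and $p$ for the order $\preceq$. To see this, let $q'\succeq q$ and $p'\succeq p$. Split off independent parts $\psi''$ of $g-\psi$ and $\eta''$ of $f-\eta$, with covariances $\beta^2(q'-q)$ and $\beta^2\gamma(p'-p)$. Reveal $\psi''$ and $\phi''=\eta''+\beta^2\gamma(p'-p)y$. The posterior of $\xi$ depends on the Gaussian observations only through $\psi+\psi''$ and $\phi+\phi''$, which are the observations for $(q',p')$. Jensen's inequality gives $G_*(q,p)\preceq G_*(q',p')$.

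## IV. Cubic corrections

Put $\theta_0=1$ and $\theta_t=1-\beta^2\gamma^2$ for $t\ge1$. For a hidden node define the residuals

$$r_a(t)=x_a(t)-\gamma g_a(t-1)-\theta_tf_a(t),\qquad r'_a(t)=e_a(t)-\gamma f_a(t+1), \tag{2}$$

and define $r,r'$ in the same way for the single node. The coefficients are chosen so that the posterior means vanish to linear order.

If $q$ and $p$ are diagonal, the single-node problem splits into independent slices. Slice $t$ contains $g(t-1)$, $y(t)$, $e(t-1)$, $f(t)$ and the observations $\psi(t-1),\phi(t)$. Its parameters are $\nu_1=\beta^2q_{t-1}$ and $\nu_2=\beta^2\gamma p_t$, where $q_{-1}=p_L=0$.

**Lemma 2.** *In a slice whose spin is not revealed,*

$$\mathbb E\langle e\rangle_*^2\le\gamma\nu_2,\qquad \mathbb E\langle y\rangle_*^2\le\tfrac12q_{t-1}+\nu_2,\qquad \mathbb E\langle r\rangle_*^2+\mathbb E\langle r'\rangle_*^2\le C(\nu_1+\nu_2)^3.$$

*Proof.* Let $t\ge1$ and $\mu(\psi)=\mathbb E[\tanh g\mid\psi]$. Then $0\le\mu'\le1-\mu^2$ and $\mathbb E\mu'=\gamma$. The likelihood of $y$ is proportional to $e^{\phi y}$, and $\mathbb E[e\mid\psi,y]=\mu'(y-\mu)/(1-\mu^2)$. Using Gaussian integration by parts for $g$, we get

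$$\langle y\rangle_*=\frac{\mu+\tanh\phi}{1+\mu\tanh\phi},\qquad \langle e\rangle_*=\mu'\,\frac{\langle y\rangle_*-\mu}{1-\mu^2},$$

$$\langle g\rangle_*=\psi+(\beta^2-\nu_1)\langle e\rangle_*,\qquad \langle f\rangle_*=\phi-\nu_2\langle y\rangle_*.$$

At fixed $\psi$, the mutual information between $y$ and $\phi$ is at most $\nu_2(1-\mu^2)/2$, by the capacity bound for a Gaussian channel. Pinsker's inequality then gives

$$\mathbb E[(\langle y\rangle_*-\mu)^2\mid\psi]\le\nu_2(1-\mu^2).$$

Together with $\mathbb E\mu^2=\Phi(q_{t-1})$, this proves the first two bounds.

For the third, put $\zeta=|\psi|+|\phi|+\sqrt{\nu_1+\nu_2}$. The function $\mu$ is odd and $|\mu'(\psi)-\gamma|\le C(\psi^2+\nu_1)$. Hence, up to errors of at most $C\zeta^3$,

$$\langle y\rangle_*=\gamma\psi+\phi,\qquad\langle e\rangle_*=\gamma\phi,\qquad\langle g\rangle_*=\psi+\beta^2\gamma\phi,\qquad\langle f\rangle_*=\phi.$$

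This is Taylor's formula for $\zeta\le1/2$, and follows from the boundedness of $y$ and $e$ otherwise. The linear terms cancel in Eq. (2), and $\mathbb E\zeta^6\le C(\nu_1+\nu_2)^3$. For $t=0$ the same argument applies with $\langle y\rangle_*=\tanh\phi$. ∎

Fix an integer $3\le k\le C\log(1/\rho)$ such that

$$(k+1)\,0.8^{k-3}\le\rho^{3/2}. \tag{3}$$

In case (S) take $L=\lceil k\varepsilon^{-6}\rceil$. Let $R,R'$ be the $M\times L$ matrices with entries $\langle r_a(t)\rangle,\langle r_a'(t)\rangle$. We use the Schatten norm $\|R\|_4=[\operatorname{Tr}(R^{\mathsf T}R)^2]^{1/4}$.

**Lemma 3.** *With probability tending to one, $\|R\|_4+\|R'\|_4\le C\varepsilon^{3/2}(LN^2)^{1/4}$.*

*Proof.* Take a subsequential limit as in Lemma 1. Separating observed from hidden nodes, and using Jensen's inequality for the observed errors, gives

$$q\preceq\rho I+(1-\rho)\,\mathbb E\langle y\rangle_*\langle y\rangle_*^{\mathsf T},\qquad p\preceq\rho I+(1-\rho)\gamma^{-1}\mathbb E\langle e\rangle_*\langle e\rangle_*^{\mathsf T}.$$

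By monotonicity we may insert diagonal upper bounds for $q,p$ on the right. This yields new diagonal upper bounds, again with entries in $[0,1]$. For each unrevealed slice $t$, Lemma 2 and Eq. (1) show that

$$p^{\rm new}_{t-1}\le\rho+0.8\,p_t,\qquad q^{\rm new}_t\le\rho+\tfrac12q_{t-1}+p_t.$$

Iterate from the bounds $I,I$. In case (R) we reach $p_t\le5\rho$ and $q_t\le12\rho$. In case (S) we reach

$$p_t\le5\rho+0.8^{L-1-t},\qquad q_t\le12\rho+2^{-t}+2\cdot0.8^{L-1-t}.$$

Apply monotonicity and Lemma 2 once more. The limits of $R^{\mathsf T}R/N$ and $R'^{\mathsf T}R'/N$ are bounded by diagonal matrices with entries at most $C\varepsilon^3$. The only exceptions are $Ck$ entries near the ends in case (S), which are at most $C$. The trace of the square is therefore at most $CL\varepsilon^6$ in both cases. ∎

## V. The lower bound

We now prove Theorem 1. Let $S$ and $X$ have columns $s(t)$ and $\langle\sigma(t)\rangle$, for $0\le t<L$. Let $Y_o$ and $Y$ have as columns the observed and hidden parts of $\langle e(t)\rangle$. Averaging Eq. (2) gives

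$$Y=\gamma FD+R',\qquad X=\gamma(AX+VS)D^{\mathsf T}+F\Theta+R,\qquad F=A^{\mathsf T}Y+U^{\mathsf T}Y_o, \tag{4}$$

where $D$ is the time shift and $\Theta=\operatorname{diag}(\theta_t)$. Both have norm at most one.

Let $\mathcal U_j$ be the span of the columns of $(A^{\mathsf T})^lU^{\mathsf T}$ for $0\le l<j$, and put

$$\mathcal U=\mathcal U_k,\qquad \mathcal V=\sum_{0\le l<k}A^l\,(\operatorname{range}V+\mathcal U_{k+1}).$$

These are truncated analogues of the observability and controllability spaces of linear systems theory [11]. Their dimensions are almost surely constant, being ranks of matrices polynomial in $J$, and are at most $k(k+2)n$. Let $\Pi$ and $\Pi'$ project onto $\mathcal U^\perp$ and $\mathcal V^\perp$.

Bai and Yin [12] proved that if $Z_M$ is an $M\times M$ matrix of i.i.d. centered entries with unit variance and finite fourth moment, then $\limsup\|(Z_M/\sqrt M)^l\|\le l+1$ almost surely for each fixed $l$. Thus

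$$\|(\gamma A)^l\|\le(l+1)(\beta\gamma)^l+o(1).$$

By Eqs. (1) and (3), these norms sum over $l<k$ to at most $25+o(1)$, and the norm for $l=k$ is at most $\varepsilon^{3/2}+o(1)$. Lemma 1(a) also gives $\|X\|_4,\|Y\|_4\le C(LN^2)^{1/4}$.

Substitute the equation for $Y$ into itself $k$ times. All terms containing $Y_o$ have columns in $\mathcal U$, so

$$\Pi Y=\Pi\sum_{l<k}(\gamma A^{\mathsf T})^lR'D^l+\Pi(\gamma A^{\mathsf T})^kYD^k.$$

Next, $F-A^{\mathsf T}\Pi Y$ has columns in $\mathcal U_{k+1}$. The same substitution for $X$ therefore gives

$$\Pi'X=\Pi'\sum_{l<k}(\gamma A)^l(R+A^{\mathsf T}\Pi Y\Theta)(D^{\mathsf T})^l+\Pi'(\gamma A)^kX(D^{\mathsf T})^k.$$

By Lemma 3, with probability tending to one,

$$\|\Pi Y\|_4+\|\Pi'X\|_4\le C\varepsilon^{3/2}(LN^2)^{1/4}. \tag{5}$$

**Fisher information.** Consider the log-likelihood of a block, conditional on its initial state in case (S). Its gradient in $J$ is $\sum_t\langle e(t)x(t)^{\mathsf T}\rangle$, plus a term of norm $o(N)$ from the revealed second outcomes. By Lemma 1(b), the gradients in $V$ and $A$ are $YS^{\mathsf T}$ and $YX^{\mathsf T}$, up to $o(N)$ in Frobenius norm. Since $\|S\|_4^2\le Cn\sqrt L$, Hölder's inequality and Eq. (5) give

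$$\|\Pi YS^{\mathsf T}\|_F^2\le CLNn\,\varepsilon^3,\qquad\|\Pi YX^{\mathsf T}\Pi'\|_F^2\le CLN^2\varepsilon^6.$$

The gradient of a block is deterministically $O(N)$. These bounds therefore hold in expectation, and the blocks before time $\sqrt N$ in case (S) are negligible. Given $J$, the gradients of successive blocks are martingale differences, so their mean squares add. The mean squared projected gradients of the full log-likelihood thus satisfy

$$\mathcal I_V\le CTNn\,\varepsilon^3,\qquad\mathcal I_A\le CTN^2\varepsilon^6. \tag{6}$$

**From information to error.** To bound $\mathcal E_A$, reveal $J^o,U,V$, the action of $A^{\mathsf T}$ on $\mathcal U$, and the action of $A$ on $\mathcal V$. This can be done by successive matrix-vector products, each vector being determined by the earlier answers. Each product is then a linear observation of a conditionally Gaussian matrix, as in [13]. The unrevealed part $W=\Pi A\Pi'$ is consequently an isotropic centered Gaussian of variance $\beta^2/N$, in dimension $d\ge(1-C\rho k^2)M^2$.

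To bound $\mathcal E_V$, reveal instead all couplings except $W=\Pi V$. As $\Pi$ does not depend on $V$, the same conclusion holds with $d\ge(1-C\rho k^2)Mn$. In either case we may assume that $d$ is at least half the full dimension, since otherwise the theorem is trivial for large enough $C$.

The posterior density of $W$ has mean Fisher information $dN/\beta^2+\mathcal I$, where $\mathcal I$ is the relevant quantity in Eq. (6). Stam's inequality [14] states that a smooth density on $\mathbb R^d$ with entropy $h$ and Fisher information $\mathcal I_0$ obeys $e^{2h/d}/(2\pi e)\ge d/\mathcal I_0$. Further advice taking at most $e^H$ values lowers the conditional entropy by at most $H$. Since Gaussians maximize entropy at fixed variance, Jensen's inequality gives, for any estimator,

$$\mathbb E\|\hat W-W\|_F^2\ge\frac{d\beta^2}{N}\,\frac{e^{-2H/d}}{1+\beta^2\mathcal I/(Nd)}.$$

This is the entropic form of the van Trees bound [15]. The best relabelling of the hidden nodes is advice with $H=\log(2^MM!)=o(d)$. Inserting Eq. (6) proves Theorem 1. ∎

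## VI. A learning rule that attains the bound

Linear functions of $n$ observed spins can read out only $n$ directions of the hidden state. Appendix C shows that nonlinear functions read out almost all of them, with variance of order $\varepsilon^{-3}$.

**Lemma 4.** *Let $\beta\le1$. With probability tending to one, $U$ has the following property, uniformly over $w\in\mathbb R^n$ with $|w|^2\le9n$. Let $\sigma$ be uniform and, given $\sigma$, let the $s_i$ be independent spins with means $\tanh(w+U\sigma)_i$. There is a function $h_w(s)\in\mathbb R^M$ with*

$$\mathbb Eh_w=0,\qquad\mathbb Eh_{w,a}^2\le C\varepsilon^{-3},\qquad\|\mathbb E[h_w\sigma^{\mathsf T}]-I\|_F^2=O(N^{0.8}).$$

We now prove Theorem 2. Condition on $J^o$ and $U$, and assume that $\|J^o\|\le3$ and that Lemma 4 applies. Otherwise output zero, which adds $o(1)$ to the errors. For each run put

$$\hat x=\big(s(0),\,P\,h_{J^os(0)}(s(1))\big),\qquad\hat\sigma=h_{J^os(1)}(s(2)).$$

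These are read-outs of $x=x(0)$ and of $\sigma(1)$. The projection $P$ removes the eigenvectors of the covariance of $h_{J^os(0)}(s(1))$ with eigenvalue above $N^{0.1}$. That covariance has trace $O(N)$, so only $O(N^{0.9})$ directions are removed. Hence

$$\mathbb E\hat x\hat x^{\mathsf T}\preceq N^{0.1}I,\qquad\mathbb E|\hat x|^2=O(N),\qquad\|\mathbb E\hat xx^{\mathsf T}-I\|_F^2=O(N^{0.9}). \tag{7}$$

The learning rule is

$$(\hat V,\hat A)=\frac{2}{\gamma T}\sum_{\rm runs}\hat\sigma\,\hat x^{\mathsf T}. \tag{8}$$

**Variance.** Write $J_h=(V,A)$. After averaging over $J_h$, the vector $\sigma(1)$ is uniform and independent of $(x,s(1))$. Thus $\mathbb E\hat\sigma_a^2\hat x_v^2\le C\varepsilon^{-3}\mathbb E\hat x_v^2$. The last factor is $1$ for observed $v$, and at most $C\varepsilon^{-3}$ on average over hidden $v$. Runs are independent given $J$, so the variance of Eq. (8) contributes at most the amounts in Theorem 2. It remains to show that the mean squared bias is $o(N)$.

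**Bias.** Expand in products $\sigma_B=\prod_{c\in B}\sigma_c$:

$$\mathbb E[\hat\sigma\mid x(1)=(s,\sigma)]=\sigma+\Delta(s)\sigma+\sum_{|B|\ge2}F_B(s)\sigma_B.$$

Lemma 4 and Parseval's identity give $\|\Delta(s)\|_F^2=O(N^{0.8})$ and $\sum_B|F_B(s)|^2=O(N)$. With $m=\tanh(J_hx)$, and with $\Delta,F_B$ evaluated at $s(1)$,

$$\mathbb E[\hat\sigma\hat x^{\mathsf T}\mid J]=\gamma J_h\mathbb E[x\hat x^{\mathsf T}]+\mathbb E\Big[\Big(m-\gamma J_hx+\Delta m+\sum_{|B|\ge2}F_Bm_B\Big)\hat x^{\mathsf T}\,\Big|\,J\Big].$$

The law of $(x,s(1),\hat x)$ does not depend on $J_h$. By Eq. (7), the first term differs from $\gamma J_h$ by $O(N^{0.9})$ in mean squared norm. The term with $\Delta m$ has mean squared norm at most $N^{0.1}\mathbb E|\Delta m|^2=O(N^{0.9})$, because the $m_c$ are independent, centered and bounded under the average over $J_h$.

For the other terms, write the squared norm using two independent initial states $x,\tilde x$, and put $Q=x\cdot\tilde x/N$. Averaging over $J_h$ gives quadratic forms with kernel $\Phi(Q)-\beta^2\gamma^2Q$ for $m-\gamma J_hx$, and kernel $\Phi(Q)^{|B|}$ for $m_B$. Different sets $B$ are orthogonal. The functions on which these kernels act have total squared $L^2$ norm $O(N^2)$.

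Except when $|B|=2$, the kernels are bounded by $|Q|^3$. Their operator norms are then at most $\mathbb E|Q|^3=O(N^{-3/2})$, and they contribute $O(N^{1/2})$.

For $|B|=2$, the kernel is $\beta^4\gamma^4Q^2$ up to an error of at most $CQ^4$, and $Q^2-1/N$ has operator norm $2/N^2$. Up to a contribution $O(1)$, only the constant kernel remains. By Eq. (7) it contributes at most

$$N^{-1}\sum_B\|\mathbb E F_B\hat x^{\mathsf T}\|_F^2=O(N^{0.1}).$$

The mean squared bias is therefore $o(N)$, which proves Theorem 2. ∎

## VII. Discussions

The gradient with respect to a hidden-to-hidden coupling is, to leading order, a back propagated error times a magnetization. Outside two subspaces of relative dimension $C\rho\log^2(1/\rho)$, each factor has mean square at most of order $(\beta^2\rho)^3$. This gives the sixth power. For an observed-to-hidden coupling one factor is an observed spin, which gives the third. The bound supports the practice of setting hidden-to-hidden couplings to zero [4,6]: under the assumptions of Theorem 1, with $\rho$ small and $T\ll N\beta^{-14}\rho^{-6}$, zero is nearly the best estimate of them.

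Our results are asymptotic and the constants are not optimized. They make no numerical prediction for the simulations in [4], where $N=100$ and the observed fraction was large. We have not proved the lower bound for a single run with $1/3<\beta\le1$; the restriction enters only through Appendix B. We have also not shown that the bounds can be attained from a single run, or without knowledge of $J^o$ and $U$.

The quadratic terms in Lemma 2 vanish by spin-flip symmetry. External fields would restore them, and we expect, without proof, that the exponents $3$ and $6$ would then become $2$ and $4$.

## Appendix A: Derivation of the cavity equations

Here we prove Lemma 1 by the cavity method [16]. Let $\Omega$ be the event that $\|J\|\le2\beta+o(1)$, all rows and columns have squared norm at most $\beta^2+o(1)$, and all $|J_{uv}|\le N^{-0.4}$. For slowly vanishing $o(1)$ terms its probability tends to one. It is invariant under permutations of the nodes.

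**Part (b).** Let $\chi_u$ be the history of $(x_u,x'_u)$ in the block, and let $u_1,u_2,\dots$ be the sampled nodes. Conditionally on these indices, on $J$ and on the other data, the chain rule for mutual information gives

$$\sum_jI(\chi_{u_{j+1}};\chi_v\mid\chi_{u_1},\dots,\chi_{u_j})\le(2L+1)\log2.$$

After pinning, the mean mutual information between two random nodes is therefore $O(1/\log N)$. By Pinsker's inequality, so is the mean squared covariance of bounded functions of their histories. For distinct unpinned nodes, replacing $e_u(t)$ by $x_u(t+1)-x'_u(t+1)$ leaves covariances unchanged. This proves (b).

**Removing one node.** Fix a node $a$ and an integer $\tau\ge0$. Let $P_\tau$ be the law in which row and column $a$ of $J$ are switched off in the updates that produce times up to $-\tau$, and switched on afterwards. In case (R) we take $\tau=0$, which gives the true law. In case (S), Appendix B shows that the joint law of $J$ and the block under $P_\tau$ is within $C\,0.8^{\tau/2}+o(1)$ of the true law in total variation. It thus suffices to prove identities between bounded expectations under $P_\tau$ for each fixed $\tau$. We ignore the event, of vanishing probability, that $a$ is pinned.

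Let $P^\circ$ be the same law with column $a$ left off throughout. The other spins then form a network of the same kind, independent of row and column $a$. Mark its variables with $\circ$, and for $-\tau\le t<L$ put

$$y(t)=x_a(t),\qquad g(t)=\sum_{v\ne a}J_{av}x_v(t),\qquad z(t)=\sum_{u\ne a}J_{ua}e^\circ_u(t).$$

Taylor expansion of the transition probabilities gives

$$\log\frac{dP_\tau}{dP^\circ}=y\cdot z-\frac12\sum_{t,u}J_{ua}^2\operatorname{sech}^2g^\circ_u(t)+o(1).$$

Let $\gamma^\circ(t)=N^{-1}\sum_u\operatorname{sech}^2g_u^\circ(t)$. The double sum is $\beta^2\sum_t\gamma^\circ(t)+o(1)$. Conditional independence of the updates gives $e^\circ(t)\cdot e^\circ(t')/N=\gamma^\circ(t)\delta_{tt'}+o(1)$. Hence the likelihood ratio is $\Lambda(1+o(1))$, where

$$\Lambda=\exp\big[y\cdot z-\tfrac12\operatorname{Var}(y\cdot z)\big]$$

and the variance is over column $a$ only. The average of $\Lambda$ over that column is one, and its second moment is bounded. Therefore $P_\tau$ and $\Lambda P^\circ$ differ by $o(1)$ in total variation. The same expansion gives

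$$g_a=g+o(1),\qquad f_a(t)=z(t)-\beta^2\gamma^\circ(t)y(t)+o(1). \tag{A1}$$

**Part (a).** Put $Q(t,t')=x(t)\cdot x(t')/N$ and $\gamma_N(t)=N^{-1}\sum_u\operatorname{sech}^2g_u(t)$. These differ by $o(1)$ from their cavity values. Averaging over column $a$ removes $\Lambda$, so given the cavity network, $g$ is centered Gaussian with covariance $\beta^2Q+o(1)$.

Multiply an average over nodes by a bounded continuous function of $(Q,\gamma_N)$ and take the expectation. By exchangeability, the average may be replaced by its term at node $a$. In every subsequential limit we therefore have, almost surely,

$$\gamma_N(t)=\gamma,\qquad Q(t+1,t'+1)=\Phi(Q(t,t'))\quad(t\ne t').$$

In case (R) we also get $Q(0,t')=0$ for $t'>0$, because $y(0)$ is an independent fair spin. In case (S) the recursion holds on late windows of any fixed length, so we may iterate $|\Phi(Q)|\le|Q|/2$ backwards arbitrarily often. In both cases $Q=I$. The claim for $e$ follows from conditional independence of the updates, and the claim for observed nodes follows from exchangeability.

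**Part (c).** The bounds $q,p\preceq I$ follow from (a) and Jensen's inequality. Now let $a$ be hidden. In case (S), also reveal all spins at times $-\tau,\dots,0$. By the Markov property this does not change the posterior within the block. Parts (a) and (b) apply to the cavity network, with posterior $\langle\cdot\rangle^\circ$, on this longer window.

Under $P^\circ$, given the cavity couplings and data, $\psi=\langle g\rangle^\circ$ and $\phi=\langle z\rangle^\circ$ are independent centered Gaussians with covariances $\beta^2q^\circ$ and $\beta^2\gamma p^\circ$. For the fluctuations we use the second moment argument of [17]. Center $x$ and $e^\circ$ at their cavity means. By (a) and (b), their self-overlaps are $I-q^\circ+o(1)$ and $\gamma(I-p^\circ)+o(1)$, while their overlaps between independent posterior samples vanish. Averaging the posterior characteristic function of $(g-\psi,z-\phi)$, and its squared modulus, over row and column $a$ now shows that it approaches in $L^2$ the characteristic function of independent Gaussians with covariances $\beta^2(I-q^\circ)$ and $\beta^2\gamma(I-p^\circ)$.

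Under $\Lambda P^\circ$, the posterior of $y$ and the other spins is the cavity posterior reweighted by

$$\Lambda\prod_t\tfrac12\big[1+y(t+1)\tanh g(t)\big], \tag{A2}$$

with $y$ restricted to its revealed values. The normalizing factor reweights the law of the observations. By (a), the variance in $\Lambda$ tends to $(L+\tau)\beta^2\gamma$. The weight has bounded second moment, so we may pass to the Gaussian limit in it. The exponential factor shifts $z$ by $\beta^2\gamma y$ and $\phi$ by $\beta^2\gamma p^\circ y$. With Eq. (A1), this is exactly the single-node problem of Sec. III, conditionally on the cavity couplings and data.

The negative times drop out of this problem. Their diagonal entries in $q^\circ$ and $p^\circ$ tend to one, so the limiting bounds $q^\circ,p^\circ\preceq I$ force their off-diagonal entries to vanish.

The normalization of Eq. (A2) has a positive limit. The new posterior thus has a density relative to $\langle\cdot\rangle^\circ$ whose second moment is bounded in probability. By (b) and Cauchy–Schwarz, the means of $x(t)$ and $e(t)$ move by $o(\sqrt N)$ in norm. Since $\|J\|$ is bounded, so do the means of $Jx(t)$ and $J^{\mathsf T}e(t)$. Hence $(q,p,G)$ differs by $o(1)$ from its cavity value.

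Now repeat the exchangeability argument of (a) among the hidden nodes, with bounded continuous test functions of $(q,p,G)$ and with $\xi_a$ truncated. Removing the truncation gives $G=G_*(q,p)$, provided $g_a$ and $f_a$ have bounded fourth moments on $\Omega$.

For $f_a(t)$ this holds because, given $J$ and $x(t)$, it is a sum of independent centered terms bounded by $2|J_{ua}|$. For $g_a(t)$ in case (R), it follows by Cauchy–Schwarz: $g$ is Gaussian under $P^\circ$, and the likelihood ratio of the trajectory has second moment at most $e^{CL}$ on $\Omega$. In case (S), spin-flip symmetry gives $\mathbb E[g_a\mid J]=0$, and we apply the Poincaré inequality of Appendix B first to $g_a$ and then to $g_a^2$. ∎

## Appendix B: Loss of memory in a single run

Let $\beta\le1/3$ and $J\in\Omega$, and let $K$ be the transition kernel. Write $x^v$ for $x$ with spin $v$ flipped, and $\nabla_vF(x)=[F(x)-F(x^v)]/2$. We first show that for large $N$ and all $F,x$,

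$$|\nabla KF(x)|^2\le0.8\operatorname{Var}_{K(x,\cdot)}F. \tag{B1}$$

With $\ell_v=K(x^v,\cdot)/K(x,\cdot)$, we have $\nabla_vKF=-\tfrac12\operatorname{Cov}(F,\ell_v)$. It suffices to bound one quarter of the norm of the matrix

$$\operatorname{Cov}(\ell_v,\ell_{v'})=\prod_u(1+B_{uv}B_{uv'})-1,\qquad B_{uv}=[\tanh(g_u-2J_{uv}x_v)-\tanh g_u]\cosh g_u.$$

By the Schur product theorem this matrix is at most $\sum_{j\ge1}(B^{\mathsf T}B)^{\circ j}/j!$, where $\circ$ denotes entrywise powers. Its norm is thus at most $\|B\|^2(e^b-1)/b$, if $b$ bounds the squared column norms of $B$. Taylor's formula gives

$$|B_{uv}+2J_{uv}x_v\operatorname{sech}g_u|\le(2+o(1))J_{uv}^2.$$

The matrix $(J_{uv}^2)$ has norm at most $\beta^2+o(1)$, by its row and column sums. So $\|B\|\le4\beta+2\beta^2+o(1)$, and we may take $b=4\beta^2+o(1)$. The resulting constant is $(1+\beta/2)^2(e^{4\beta^2}-1)+o(1)<0.8$, which proves Eq. (B1).

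Suppose that a law $\pi$ satisfies the Poincaré inequality $\operatorname{Var}_\pi F\le5\,\mathbb E_\pi|\nabla F|^2$. Product measures satisfy it with constant one. By Eq. (B1), $\operatorname{Var}_\pi KF\le4\,\mathbb E_\pi\operatorname{Var}_{K(x,\cdot)}F$. The law of total variance then gives

$$\operatorname{Var}_{\pi K}F\le5\,\mathbb E_{\pi K}|\nabla F|^2,\qquad\operatorname{Var}_\pi KF\le0.8\operatorname{Var}_{\pi K}F.$$

The first inequality shows that the Poincaré inequality holds at all times. By duality, the second gives $\chi^2(\pi'K\,\|\,\pi K)\le0.8\,\chi^2(\pi'\,\|\,\pi)$ for every $\pi'$.

The same statements hold for the kernel $K_0$ with row and column $a$ set to zero. Both kernels are product measures, and column $a$ has bounded norm, so $\chi^2(K(x,\cdot)\,\|\,K_0(x,\cdot))\le C$ for every $x$. Let $\pi$ be obtained from the uniform law by any number of steps of $K_0$. Convexity and contraction of $\chi^2$ give

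$$\|\pi K^{j+1}-\pi K_0K^j\|_{\rm TV}\le C\,0.8^{j/2}.$$

This bounds the effect of connecting node $a$ one step earlier. Summing over $j\ge\tau$ gives the estimate used in Appendix A. ∎

## Appendix C: The nonlinear read-out

Here we prove Lemma 4. The idea of subtracting the mean slope from a nonlinear statistic is familiar from independent component analysis [18].

**Properties of $U$.** Put $z_{ia}=\sqrt N\,U_{ia}/\beta$. With probability tending to one, $\|U\|\le3\beta$, all $|z_{ia}|\le\log N$, and all $\sum_iz_{ia}^2\le2n$. Moreover, the vectors $n^{-1/2}(z_{ia}z_{ic}-\delta_{ac})_i$, for $a\le c$, have squared norms at most $3$ and mutual inner products of size at most $N^{-0.4}$. These last bounds follow from high moments of i.i.d. sums and a union bound. Fix such a $U$.

For $d\in[0,1]^n$ let $\bar d$ be its mean and $\Gamma_{ac}=n^{-1}\sum_id_iz_{ia}z_{ic}$. Suppose that $j$ pairs $a\le c$ have $|\Gamma_{ac}-\delta_{ac}\bar d|>N^{-0.1}$. Summing the corresponding vectors with suitable signs and pairing with $d/\sqrt n$ gives

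$$j^2N^{-0.2}\le3j+j^2N^{-0.4},$$

so $j=O(N^{0.2})$. Also $|\Gamma_{ac}|\le2$ and $\|\Gamma\|_F^2=O(N)$. Uniformly in $d$, therefore,

$$\sum_{a,c}(\Gamma_{ac}^3-\delta_{ac}\bar d^{\,3})^2=O(N^{0.8}). \tag{C1}$$

Let $g=w+U\sigma$. We have $\operatorname{Cov}(s)\preceq CI$. Indeed, $\operatorname{Var}(\lambda\cdot s)\le|\lambda|^2+\operatorname{Var}(\lambda\cdot\tanh g)$. The Poincaré inequality on the cube and Taylor's formula bound the last variance by $C|\lambda|^2(\|U\|^2+\|U\circ U\|^2)$, and $\|U\circ U\|\le\|U\|^2$.

**The statistic.** For a small absolute constant $\kappa>0$, put $\lambda_{ai}=\kappa z_{ia}/\sqrt n$ and $\omega_a=\lambda_a\cdot(s-\mathbb Es)$. Then

$$\Psi_a(g)=\mathbb E[e^{\mathrm i\omega_a}\mid g]=e^{-\mathrm i\lambda_a\cdot\mathbb Es}\prod_i(\cos\lambda_{ai}+\mathrm i\sin\lambda_{ai}\tanh g_i).$$

Let $\tilde h_a$ be the centered version of

$$\sin\omega_a-\sum_i\lambda'_{ai}s_i,\qquad \lambda'_{ai}=\frac{\mathbb E\,\partial_i\operatorname{Im}\Psi_a(g)}{\mathbb E\operatorname{sech}^2g_i}.$$

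Since $|\partial_i\Psi_a|\le|\lambda_{ai}|\operatorname{sech}^2g_i$, we have $|\lambda'_{ai}|\le|\lambda_{ai}|$ and hence $\mathbb E\tilde h_a^2\le C$. By construction, the gradient of $\mathbb E[\tilde h_a\mid g]$ has mean zero.

**Its correlation with $\sigma_c$.** Regard $\mathbb E[\tilde h_a\mid g]$ as a smooth function $H(y)$ of $\sigma_c=y$, and use

$$\frac{H(1)-H(-1)}2=\frac{H'(1)+H'(-1)}2-\frac14\int_{-1}^1(1-y^2)H'''(y)\,dy.$$

The left side has mean $\mathbb E\tilde h_a\sigma_c$, and the first term on the right has mean zero.

Take $d_i=\operatorname{sech}^2g_i$ and $b=\kappa\beta\sqrt{n/N}$, and write $\eta_N=N^{-1/2}\log^3N$. Throughout $[-1,1]$, the first three derivatives of $\log\Psi_a$ in $y$ are $\mathrm ib\Gamma_{ac}+O(\eta_N)$, $O(\eta_N)$ and $O(\eta_N^2)$. The subtracted linear statistic contributes $O(\eta_N^2)$ to $H'''$. Thus

$$\mathbb E\tilde h_a\sigma_c=b^3\,\mathbb E[\Gamma_{ac}^3\chi_{ac}]+O(\eta_N\mathbb E|\Gamma_{ac}|+\eta_N^2),\qquad \chi_{ac}=\frac14\int_{-1}^1(1-y^2)\operatorname{Re}\Psi_a\big|_{\sigma_c=y}\,dy.$$

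Here $|\chi_{ac}|\le1/3$, and the sum of the squared error terms is polylogarithmic in $N$. By Eq. (C1), the matrix $\mathbb E\tilde h\sigma^{\mathsf T}$ is within squared distance $O(N^{0.8})$ of the diagonal matrix with entries $b_a=b^3\mathbb E[\bar d^{\,3}\chi_{aa}]$.

It remains to bound $b_a$ from below. Since $\mathbb E|g|^2\le11n$ and $\operatorname{sech}^2g_i\ge e^{-g_i^2}$, Jensen's inequality gives $\mathbb E\bar d^{\,3}\ge e^{-33}$. Moving $\sigma_a$ within $[-1,1]$ changes $\Psi_a$ by at most $4\kappa$, so

$$3\chi_{aa}\ge1-\tfrac12\mathbb E[\omega_a^2\mid g]-4\kappa.$$

As $\mathbb E\omega_a^2\le C\kappa^2$, a small enough $\kappa$ gives $b_a\ge\varepsilon^{3/2}/C$. The functions $h_{w,a}=\tilde h_a/b_a$ have the required properties. ∎
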